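# The Optimal Round Complexity of Federated Proximal Methods with Inexact Prox

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Richtárik (2024) analyzed FedExProx when every client computes its proximal operator with relative squared error $\varepsilon_2$. For smooth, globally strongly convex problems in the interpolation regime, they proved linear convergence when $\varepsilon_2<1/(4\kappa)$, where $\kappa=L_{\max}/\mu$. Their round complexity is linear in a condition number $\chi\le\kappa$ of the averaged Moreau envelope.

We determine the exact tolerance and the optimal complexity in this model. Let $\theta=\varepsilon_2\kappa$. If $\theta<1$ and $\tau$ clients are sampled per round, the minimax number of rounds needed for relative accuracy $\delta$ is
$$\Theta\left(\left(\frac{\sqrt\chi}{1-\theta}+\frac{\kappa}{\tau(1-\theta)^2}\right)\log\frac1\delta\right).$$
The second term is absent under full participation. FedExProx with server momentum attains this bound, and the lower bound holds for every randomized server. If $\theta\ge1$, no server can guarantee any progress within a dimension-independent number of rounds.

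## 1 Introduction

In federated learning, many clients train one model through a server, and communication rounds are often the main cost. In FedProx (Li et al., 2020), each client applies the proximal operator of its loss to the current model, and the server averages the results. FedExProx (Li, Acharya and Richtárik, 2024) extrapolates beyond this average. This improves the rate when the losses share a minimizer.

Clients can usually compute a proximal operator only approximately. Li and Richtárik (2024) showed that extrapolation survives small relative errors. Their strongest result, Theorem 3, assumes full participation and $\varepsilon_2<\mu/(4L_{\max})$. It gives the contraction factor
$$1-\left(1-\frac{4\varepsilon_2L_{\max}}{\mu}\right)\frac{\mu}{4L_\gamma(1+\gamma L_{\max})}.$$
With client sampling, their Theorem 8 needs the much stronger condition $\varepsilon_2<\mu^2/(4L_{\max}^2)$. We ask how much error any server can tolerate, and how many rounds it needs at each error level.

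### 1.1 Contributions

The notation is defined in Section 2. Our assumptions and our notion of inexactness are those of Li and Richtárik (2024).

- **The original method.** Inexact FedExProx converges linearly for all $\varepsilon_2<\mu/L_{\max}$ and every minibatch size (Theorem 1). Under sampling, this enlarges the known tolerance by a factor $4\kappa$.
- **Acceleration.** Server momentum replaces $\chi$ by $\sqrt\chi$ on this whole range, with the same local accuracy (Theorem 2). The result also covers absolute errors.
- **Matching lower bounds.** The resulting dependence on $\chi$, $\kappa$, $\tau$ and $1-\theta$ is optimal up to universal constants (Theorems 3 and 4). No linear-span condition is imposed on the server.
- **An exact threshold.** At $\varepsilon_2=\mu/L_{\max}$, dimension-independent convergence becomes impossible, already for two quadratic clients (Corollary 1).

**Table 1.** Round complexities, without constants and logarithms. Here $\omega\le1/\tau$, and $\omega=0$ under full participation.

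| Result | Participation | Inexactness | Rounds |
|---|---|---|---|
| Li and Richtárik, Theorem 3 | full | $\theta<1/4$ | $\chi/(1-4\theta)$ |
| Li and Richtárik, Theorem 8 | sampled | $\theta<1/(4\kappa)$ | $\chi(1+\omega\kappa)$ at best |
| Theorem 1(i) | full | $\theta<1$ | $\chi/(1-\theta)$ |
| Theorem 1(ii) | sampled | $\theta<1$ | $(\chi+\omega\kappa)/(1-\theta)^2$ |
| **Theorem 2** | both | $\theta<1$ | $\sqrt\chi/(1-\theta)+\omega\kappa/(1-\theta)^2$ |
| Theorem 3 (lower bound) | both | $\theta<1$ | $\sqrt\chi/(1-\theta)$ |
| Theorem 4 (lower bound) | sampled, $n$ large | $\theta<1$ | $\kappa/(\tau(1-\theta)^2)$ |
| Corollary 1 (lower bound) | both | $\theta\ge1$ | unbounded as $d\to\infty$ |

### 1.2 Related work

Anyszka et al. (2024) sharpened the analysis of FedExProx using the Polyak–Łojasiewicz constant of the averaged envelope. Their rates are not accelerated, and their inexact result concerns absolute errors. Dai, Pan and Yan (2026) obtain a square-root dependence on the condition number for a relative-error variant of FedDyn. That result assumes that every loss is strongly convex. Their clients also keep dual variables and correct their outputs with exact gradients, so the oracle differs from ours.

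Li and Richtárik treat the averaged error as a relative error in a single gradient, using the theory of Beznosikov et al. (2023). For relative gradient error $\rho$ and condition number $\chi$, Tyurin et al. (2026) obtain complexity $\tilde O(\sqrt{\chi/(1-\rho)}+\rho^2\chi/(1-\rho))$; see also Vasin, Tyurin and Gasnikov (2026). This is linear in $\chi$ for fixed $\rho>0$. Vasin and Gasnikov (2026) show that linear-span methods cannot achieve $O(\sqrt\chi)$ at any fixed $\rho>0$ in that model. We avoid this obstruction by using the cocoercivity of each client's envelope separately.

For exact gradients under interpolation, complexity of the form $\sqrt\kappa+\kappa/\tau$ is due to Woodworth and Srebro (2021). Novoselov et al. (2026) study how the oracle model affects federated minimax complexity under interpolation. Our momentum scheme and potential function are of the type introduced by Nesterov (2004). Acceleration under quadratic growth with a unique minimizer appears in Aujol, Dossal and Rondepierre (2023). Our contribution to the upper bound is the treatment of errors up to the threshold.

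For exact oracles, chain lower bounds are classical (Nesterov, 2004; Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). We twist a chain by a Blaschke factor, so that the permitted error corrupts a transposed matrix product. The impossibility at $\theta=1$ is related to the hardness of solving linear systems without the transpose (Dereziński, Epperly and Meyer, 2026). To handle randomized servers, we adapt the known reduction to Krylov methods with Gaussian starting vectors (Chewi et al., 2023; see also Zhou and Suzuki, 2026, Lemma 4.3).

## 2 Mathematical background

The problem is
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x).$$

**Definition 1 (Proximal operator and Moreau envelope).** For $\gamma>0$, the point $\operatorname{prox}_{\gamma f_i}(x)$ is the minimizer of $z\mapsto f_i(z)+\frac1{2\gamma}\|z-x\|^2$, and $M^\gamma_{f_i}(x)$ is the minimum value. We write $M^\gamma=\frac1n\sum_iM^\gamma_{f_i}$.

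The following assumptions hold throughout.

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex and $L_i$-smooth, with $L_i\le L_{\max}$.

**Assumption 2 (Interpolation).** Some $x_\star$ satisfies $\nabla f_i(x_\star)=0$ for all $i$.

**Assumption 3 (Global strong convexity).** The average $f$ is $\mu$-strongly convex, with $\mu>0$.

**Definition 2 (Relative approximation).** For $\varepsilon_2\in[0,1)$, a reply $\tilde x_i$ to a query $x$ is an $\varepsilon_2$-relative approximation if
$$\|\tilde x_i-\operatorname{prox}_{\gamma f_i}(x)\|^2\le\varepsilon_2\|x-\operatorname{prox}_{\gamma f_i}(x)\|^2.$$

In round $k$, the active set $S_k$ is a uniformly random subset of $\tau$ clients, independent of the past. Full participation means $\tau=n$. The reply that a client would give may depend adversarially on the past, but not on $S_k$.

Let $L_\gamma\le L_{\max}/(1+\gamma L_{\max})$ be a smoothness constant of $M^\gamma$. Define
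$$\kappa=\frac{L_{\max}}\mu,\qquad \chi=\frac{L_\gamma(1+\gamma L_{\max})}\mu,\qquad m=\frac{\gamma\mu}{1+\gamma L_{\max}},$$
$$\theta=\varepsilon_2\kappa,\qquad \rho=\sqrt\theta,\qquad \omega=\frac{n-\tau}{\tau(n-1)},$$
with $\omega=0$ if $\tau=n$. Fact 2 in the appendix gives $1\le\chi\le\kappa$. We also write $\Delta_k=\|x_k-x_\star\|^2$ and $\mathcal E_k=\gamma M^\gamma(x_k)-\gamma M^\gamma(x_\star)$.

**Algorithm 1 (Inexact FedExProx; Li and Richtárik, 2024).** In round $k$, the clients $i\in S_k$ return approximations $\tilde x_{i,k+1}$ of $\operatorname{prox}_{\gamma f_i}(x_k)$. The server sets
$$x_{k+1}=x_k+\alpha\Big(\frac1\tau\sum_{i\in S_k}\tilde x_{i,k+1}-x_k\Big).$$

## 3 Relative approximation up to the threshold

We begin with the unmodified algorithm.

**Theorem 1.** Suppose that the replies satisfy Definition 2 with $\theta<1$.

(i) If $\tau=n$ and $0<\alpha\le1/(\gamma L_\gamma)$, then Algorithm 1 satisfies
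$$\mathcal E_K\le\Big(1-\psi(\theta)\frac{\alpha m}4\Big)^K\mathcal E_0,\qquad 
\psi(\theta)=\begin{cases}1,&\theta\le1/2,\\ 4\theta(1-\theta),&\theta>1/2.\end{cases}$$

(ii) For any $\tau$, let $\chi_\tau=(1-\omega)\chi+\omega\kappa$ and $\alpha=\frac{1-\rho}{(1+\rho)^2m\chi_\tau}$. Then
$$\mathbb E\Delta_K\le\Big(1-\frac{(1-\rho)^2}{2(1+\rho)^2\chi_\tau}\Big)^K\Delta_0.$$

Part (i) is Theorem 3 of Li and Richtárik with $1-4\theta$ replaced by $\psi(\theta)$. In particular, this guarantee does not deteriorate at all for $\varepsilon_2\le\mu/(2L_{\max})$. Part (ii) shows that client sampling does not require more accurate local solutions.

## 4 Acceleration with inexact prox

For $\theta<1$, set
$$a=\min\Big\{\frac1{2\sqrt\chi},\ \frac{1-\theta}{16\omega\kappa}\Big\},\qquad \nu=\frac{1+\theta}2,$$
$$p=1-\frac{a(1-\nu)}2,\qquad \lambda=1+a\nu,\qquad \beta=1-\frac p\lambda.$$
The second entry of the minimum is $+\infty$ when $\omega=0$. Note that $p,\beta\in(0,1)$.

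**Algorithm 2 (Inexact FedExProx with server momentum).** Set $z_0=x_0$. In round $k$:

1. The server sends $y_k=(\lambda x_k+az_k)/(\lambda+a)$ to the clients in $S_k$.
2. These clients return approximations $\tilde x_{i,k+1}$ of $\operatorname{prox}_{\gamma f_i}(y_k)$.
3. The server computes $\hat g_k=\frac1m\big(y_k-\frac1\tau\sum_{i\in S_k}\tilde x_{i,k+1}\big)$ and sets
$$x_{k+1}=y_k-2a^2\hat g_k,\qquad z_{k+1}=(1-\beta)z_k+\beta y_k-a\hat g_k.$$

Under full participation, $x_{k+1}$ is a FedExProx step from $y_k$ with extrapolation $1/(2\gamma L_\gamma)$. The clients keep no state.

**Theorem 2.** Suppose that the replies satisfy Definition 2 with $\theta<1$. Then Algorithm 2 satisfies
$$\mathbb E\Delta_K\le(\chi+1)\,p^K\Delta_0,\qquad 
\frac1{1-p}=\max\Big\{\frac{8\sqrt\chi}{1-\theta},\ \frac{64\,\omega\kappa}{(1-\theta)^2}\Big\}.$$
More generally, suppose only that
$$\|\tilde x_{i,k+1}-\operatorname{prox}_{\gamma f_i}(y_k)\|\le\sqrt{\varepsilon_2}\,\|y_k-\operatorname{prox}_{\gamma f_i}(y_k)\|+\sqrt{\varepsilon_1}.$$
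Then
$$\sqrt{\mathbb E\Delta_K}\le\sqrt{(\chi+1)p^K\Delta_0}+\frac{8\sqrt{2\varepsilon_1}}{1-\theta}\cdot\frac{1/\gamma+L_{\max}}\mu.$$

For purely absolute errors and full participation, the neighborhood has the same order as in Theorem 1 of Li and Richtárik. It is reached in $\tilde O(\sqrt\chi)$ rounds instead of $\tilde O(\chi)$.

## 5 Lower bounds

Fix $\mu$ and $\gamma$. An instance of the class $\mathcal P(\kappa,\chi,\varepsilon_2)$ consists of:

- losses that satisfy Assumptions 1–3 with $L_{\max}=\kappa\mu$, and for which $M^\gamma$ is $\chi\mu/(1+\gamma L_{\max})$-smooth;
- a reply rule that satisfies Definition 2.

A *server* knows all these parameters and starts from $x_0=0$. In each round it observes $S_k$, sends one query to each active client, and receives the individual replies. After $K$ rounds it outputs a point $\hat x$. The queries and the output are arbitrary measurable functions of its observations and its private randomness.

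The server may send different points to different clients. It may even choose a different proximal step size for each query, because our hard instances belong to the class for all $\gamma$ simultaneously.

**Theorem 3 (Full participation).** Let $1<\chi\le\kappa$ and $\theta<1$. Let $N$ be an integer with $(\kappa-1)/\chi\le N\le\kappa-\chi$, and let $n$ be a multiple of $2N$. For every $K$ and $\sigma\in(0,1)$, there is a dimension $d$ in which every server has a quadratic instance in $\mathcal P(\kappa,\chi,\varepsilon_2)$ with $\Delta_0>0$ and
$$\mathbb E\|\hat x-x_\star\|^2\ge(1-\sigma)\,q^{2K}\Delta_0,\qquad q=\frac{\sqrt\chi-1}{\sqrt\chi+1-2\rho}.$$

At $\rho=0$, the factor $q$ is the classical one for exact first-order methods. It increases to $1$ as $\rho\uparrow1$.

**Theorem 4 (Client sampling).** Let $1<\chi\le\kappa$ and $\theta<1$. For every $\tau$, $K$ and $\sigma\in(0,1)$, there are $d$ and $n_0$ with the following property. For all $n\ge n_0$, every server has a quadratic instance in $\mathcal P(\kappa,\chi,\varepsilon_2)$ with $\Delta_0>0$ and
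$$\mathbb E\|\hat x-x_\star\|^2\ge(1-\sigma)\Big(1+\frac{(1-\rho)^2}{\kappa-1}\Big)^{-\tau K}\Delta_0.$$

Let $K_\star(\delta)$ be the least $K$ such that, for all $d$ and all $n\ge\tau$, some server guarantees $\mathbb E\|\hat x-x_\star\|^2\le\delta\Delta_0$ on the whole class. For full participation, use the same definition with $\tau=n$ for every $n$.

**Corollary 1 (Minimax complexity).** Let $\kappa\ge4$ and $2\le\chi\le\kappa$.

(i) If $\theta<1$ and $0<\delta\le1/\chi$, then, with universal constants,
$$K_\star(\delta)=\Theta\left(\left(\frac{\sqrt\chi}{1-\theta}+\frac\kappa{\tau(1-\theta)^2}\right)\log\frac1\delta\right).$$
Under full participation, the same formula holds without the second term.

(ii) If $\theta\ge1$, then $K_\star(\delta)=\infty$ for every $\delta<1$, even under full participation. When $\chi\ge\kappa-1$, two clients suffice for this conclusion.

## 6 Achieving the level of inexactness

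The choice $\varepsilon_2=1/(2\kappa)$ already gives the round complexity of exact proximal evaluations, up to a constant. By Theorem 5 of Li and Richtárik, accelerated gradient descent meets Definition 2 in $O(\sqrt{1+\gamma L_i}\log((1+\gamma L_i)/\varepsilon_2))$ local steps. Client $i$ therefore needs
$$O\big(\sqrt{1+\gamma L_i}\,\log(2\kappa(1+\gamma L_i))\big)$$
gradients per round, independently of the target accuracy.

## 7 Conclusions

### 7.1 Limitations

The lower bounds concern the worst errors permitted by Definition 2. A particular local solver may produce more benign errors, and clients that send additional information are outside the model. The hard instances are high-dimensional, and Theorem 4 needs enough clients that repeated contacts are rare. Algorithm 2 requires bounds on $\mu$, $L_{\max}$ and $\varepsilon_2$.

### 7.2 Future work

We leave open the complexity of sampling from a fixed moderate number of clients, where variance reduction may help. The dependence on the dimension for $\theta\ge1$ is also open.

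## Appendix A. Facts and lemmas

We write $\Pi_V$ for the orthogonal projection onto a subspace $V$. Matrices regarded as vectors carry the Frobenius norm.

**Fact 1 (Smooth convex functions).** Let $\phi$ be convex and $\ell$-smooth, with $\min\phi=\phi(x_\star)=0$. Then
$$\langle\nabla\phi(x),x-x_\star\rangle\ge\phi(x)+\frac{\|\nabla\phi(x)\|^2}{2\ell}\ge\frac{\|\nabla\phi(x)\|^2}\ell,$$
and $\sqrt\phi$ is $\sqrt{\ell/2}$-Lipschitz.

The inequalities follow from Nesterov (2004, Theorem 2.1.5). The second gives $\|\nabla\phi\|^2\le2\ell\phi$. Smoothness then yields $\phi(x+v)\le(\sqrt{\phi(x)}+\sqrt{\ell/2}\,\|v\|)^2$, which is the last claim.

**Fact 2 (Normalized envelopes).** Let $h_i=\frac\gamma m(M^\gamma_{f_i}-f_i(x_\star))$ and $h=\frac1n\sum_ih_i$. Each $h_i$ is convex and $\kappa$-smooth, with $\min h_i=h_i(x_\star)=0$ and
$$\nabla h_i(x)=\frac1m\big(x-\operatorname{prox}_{\gamma f_i}(x)\big).$$
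The function $h$ is $\chi$-smooth, and
$$h(x)\ge\tfrac12\|x-x_\star\|^2.\tag{1}$$

These are rescaled properties of the Moreau envelope from Li, Acharya and Richtárik (2024). In particular, their Lemma 4 states that $M^\gamma_{f_i}$ is $L_i/(1+\gamma L_i)$-smooth. To verify (1), put $u=\operatorname{prox}_{\gamma f_i}(x)$. Fact 1 and Cauchy–Schwarz give
$$f_i(x)-f_i(x_\star)\le\Big(\sqrt{f_i(u)-f_i(x_\star)}+\sqrt{L_{\max}/2}\,\|x-u\|\Big)^2\le(1+\gamma L_{\max})\big(M^\gamma_{f_i}(x)-f_i(x_\star)\big).$$
Now average over $i$ and use Assumption 3.

For a query $y$ with replies $\tilde x_i$ and active set $S$, define
$$g=\nabla h(y),\qquad \tilde g_i=\frac{y-\tilde x_i}m,\qquad \tilde g=\frac1n\sum_i\tilde g_i,\qquad \hat g=\frac1\tau\sum_{i\in S}\tilde g_i,$$
$$e=\tilde g-g,\qquad s=\Big(\frac1{\kappa n}\sum_i\|\nabla h_i(y)\|^2\Big)^{1/2}.$$

**Lemma 1 (Bias and variance).** Under Definition 2 with $\theta<1$, and with expectations taken over $S$:

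- (a) $\|e\|\le\rho s$.
- (b) $\langle g,y-x_\star\rangle\ge h(y)+s^2/2\ge s\|y-x_\star\|$.
- (c) $s\le\|g\|$ and $\|\tilde g\|^2\le2\langle g,\tilde g\rangle$.
- (d) $\mathbb E\hat g=\tilde g$ and $\mathbb E\|\hat g\|^2\le(1-\omega)\|\tilde g\|^2+\omega\kappa(1+\rho)^2s^2$.

The term $s^2/2$ in (b) will absorb both the bias and the sampling variance.

**Fact 3 (Projection instances).** Let $P_1,\dots,P_n$ be orthogonal projections, and let $O_i:\mathbb R^d\to\mathbb R^d$ be measurable maps. Suppose that
$$\frac1\kappa I\preceq\frac1n\sum_iP_i\preceq\frac\chi\kappa I,\tag{2}$$
$$\|O_i(x)-P_i(x-x_\star)\|\le\sqrt{\varepsilon_2}\,\|P_i(x-x_\star)\|\quad\text{for all }x.\tag{3}$$
Then, for every $\gamma$, the losses and replies
$$f_i(x)=\frac{L_{\max}}2\|P_i(x-x_\star)\|^2,\qquad \tilde x_i=x-\frac{\gamma L_{\max}}{1+\gamma L_{\max}}O_i(x)$$
form an instance of $\mathcal P(\kappa,\chi,\varepsilon_2)$.

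This follows from $x-\operatorname{prox}_{\gamma f_i}(x)=\frac{\gamma L_{\max}}{1+\gamma L_{\max}}P_i(x-x_\star)$. Whatever $\gamma$ is used, receiving $\tilde x_i$ is equivalent to receiving $O_i(x)$.

For an orthogonal matrix $Q$, the *rotated instance* has projections $QP_iQ^\top$, minimizer $Qx_\star$ and maps $x\mapsto QO_i(Q^\top x)$. It belongs to the same class. We call $Q^\top x$ the *pullback* of $x$.

**Lemma 2 (Reduction to linear spans).** Fix the maps $O_i$, the server's private randomness and the sets $S_0,\dots,S_{K-1}$. Let $d>2\tau K+1$, and run the server on the instance rotated by a Haar-distributed $Q$. On an enlarged probability space, one can grow a subspace $V$ from $\{0\}$ as follows.

- Round $k$ begins with $\tau$ *Gaussian steps*. Each adds to $V$ a standard Gaussian vector that is independent of all earlier steps. After these steps, $V$ contains the pullbacks $x_{k,i}$ of all queries of the round.
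- The round ends with $\tau$ *reply steps*, which add the vectors $O_i(x_{k,i})$ for $i\in S_k$.
- After the last round and one further Gaussian step, $V$ contains $Q^\top\hat x$.

The construction accesses the maps $O_i$ only through the reply steps.

## Appendix B. Proofs of theorems and lemmas

### B.1 Proof of Lemma 1

Definition 2 says that $\|\tilde g_i-\nabla h_i(y)\|^2\le\varepsilon_2\|\nabla h_i(y)\|^2$. Jensen's inequality gives $\|e\|^2\le\varepsilon_2\kappa s^2$, which is (a).

Apply Fact 1 to each $h_i$ and average. This gives the first inequality of (b). The second follows from (1) and the AM–GM inequality.

If $y\ne x_\star$, then (b) and Cauchy–Schwarz give $s\le\|g\|$. If $y=x_\star$, both sides vanish. Hence $2\langle g,\tilde g\rangle-\|\tilde g\|^2=\|g\|^2-\|e\|^2\ge0$, which proves (c).

Uniform sampling without replacement gives $\mathbb E\hat g=\tilde g$ and
$$\mathbb E\|\hat g\|^2=(1-\omega)\|\tilde g\|^2+\frac\omega n\sum_i\|\tilde g_i\|^2.$$
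Since $\sqrt{\varepsilon_2}\le\rho$, we have $\|\tilde g_i\|\le(1+\rho)\|\nabla h_i(y)\|$. This proves (d). ∎

### B.2 Proof of Theorem 1

Translate so that $x_\star=0$. With $\eta=\alpha m$, the update is $x_{k+1}=x_k-\eta\hat g$. We use Lemma 1 at $y=x_k$. If $y=0$, the iterate does not move, so assume $y\ne0$.

**Part (i).** Here $\hat g=\tilde g$ and $\eta\le1/\chi$. Smoothness gives
$$h(x_{k+1})\le h(y)-\eta\langle g,\tilde g\rangle+\frac\eta2\|\tilde g\|^2=h(y)-\frac\eta2\big(\|g\|^2-\|e\|^2\big).$$
Put $t=s^2/(2h(y))$. Lemma 1(b) and $\|y\|\le\sqrt{2h(y)}$ give $\|g\|^2\ge\frac12h(y)(1+t)^2$. Lemma 1(a) gives $\|e\|^2\le2\theta t\,h(y)$. Therefore
$$\|g\|^2-\|e\|^2\ge\frac{h(y)}2\min_{t\ge0}\big((1+t)^2-4\theta t\big)=\frac{h(y)}2\psi(\theta).$$
Since $\mathcal E_k=m\,h(x_k)$, part (i) follows.

**Part (ii).** Let $G=\langle g,y\rangle$. Lemma 1(a,b) and (1) give
$$G\ge\Delta_k/2,\qquad \langle\tilde g,y\rangle\ge(1-\rho)G.$$
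Fact 1 gives $\|g\|^2\le\chi G$ and $s^2\le G$. Lemma 1(a,c) gives $\|\tilde g\|\le(1+\rho)\|g\|$. By Lemma 1(d), it follows that $\mathbb E\|\hat g\|^2\le(1+\rho)^2\chi_\tau G$. Conditionally on the past,
$$\mathbb E\Delta_{k+1}\le\Delta_k-\big(2\eta(1-\rho)-\eta^2(1+\rho)^2\chi_\tau\big)G=\Delta_k-\frac{(1-\rho)^2}{(1+\rho)^2\chi_\tau}G.$$
Use $G\ge\Delta_k/2$ and iterate. ∎

### B.3 Proof of Theorem 2

Again let $x_\star=0$, and define
$$\Phi_k=h(x_k)+\tfrac12\|z_k\|^2.$$
We condition on the past, drop the index $k$, and put $w=(1-\beta)z+\beta y$. First suppose that $\varepsilon_1=0$.

**The second-order terms.** Smoothness and $2\chi a^4\le a^2/2$ give
$$\mathbb E\,h(x_{k+1})\le h(y)-2a^2\langle g,\tilde g\rangle+\frac{a^2}2\mathbb E\|\hat g\|^2.$$
Expanding the square gives
$$\tfrac12\mathbb E\|z_{k+1}\|^2=\tfrac12\|w\|^2-a\langle\tilde g,w\rangle+\frac{a^2}2\mathbb E\|\hat g\|^2.$$
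By Lemma 1(c,d), $\mathbb E\|\hat g\|^2-2\langle g,\tilde g\rangle\le4\omega\kappa s^2$. The choice of $a$ ensures $4a\omega\kappa\le(1-\nu)/2$. Adding the two displays, we obtain
$$\mathbb E\Phi_{k+1}\le h(y)+\tfrac12\|w\|^2-a\langle g,w\rangle-a\langle e,w\rangle+\frac{a(1-\nu)}2s^2.\tag{4}$$

**The gradient term.** The definition of $y$ gives $a(y-z)=\lambda(x-y)$. Since $w=y-\frac p\lambda(y-z)$, we have $aw=ay-p(x-y)$. Lemma 1(b) and convexity then give
$$-a\langle g,w\rangle\le-a\,h(y)-\frac a2s^2+p\big(h(x)-h(y)\big).\tag{5}$$

**The bias term.** We have $\rho\le(1+\rho^2)/2=\nu$. By Lemma 1(a),
$$-a\langle e,w\rangle\le a\rho s\|w\|\le\frac{a\nu}2\big(s^2+\|w\|^2\big).\tag{6}$$

**The contraction.** Substitute (5) and (6) into (4). The multiples of $s^2$ cancel, leaving
$$\mathbb E\Phi_{k+1}\le p\,h(x)+(1-a-p)h(y)+\frac\lambda2\|w\|^2.$$
Convexity of the squared norm and (1) give
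$$\frac\lambda2\|w\|^2\le\frac p2\|z\|^2+(\lambda-p)h(y).$$
The total coefficient of $h(y)$ is $1-a+\lambda-2p=0$. Thus, from any state $(x_k,z_k)$,
$$\mathbb E\Phi_{k+1}\le p\,\Phi_k.\tag{7}$$
The first claim follows from $\Delta_K\le2\Phi_K$, from $2\Phi_0\le(\chi+1)\Delta_0$, and from $1-p=a(1-\theta)/4$.

**Absolute errors.** Split each client's error into two parallel parts. One satisfies Definition 2, and the other has norm at most $\sqrt{\varepsilon_1}$. Let $\Phi'_{k+1}$ be the potential after a step from $(x_k,z_k)$ that uses only the first parts. It satisfies (7).

Restoring the second parts changes $\hat g$ by a vector $v$ with $\|v\|\le\sqrt{\varepsilon_1}/m$. This moves $x_{k+1}$ by $-2a^2v$ and $z_{k+1}$ by $-av$. Since $\sqrt h$ is $\sqrt{\chi/2}$-Lipschitz, the triangle inequality in $\mathbb R^2$ gives
$$\sqrt{\Phi_{k+1}}\le\sqrt{\Phi'_{k+1}}+\sqrt{2\chi a^4+a^2/2}\;\|v\|\le\sqrt{\Phi'_{k+1}}+\frac{a\sqrt{\varepsilon_1}}m.$$
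Taking full expectations and using Minkowski's inequality,
$$\sqrt{\mathbb E\Phi_{k+1}}\le\sqrt{p\,\mathbb E\Phi_k}+\frac{a\sqrt{\varepsilon_1}}m.$$
Sum this recursion using $a/(1-\sqrt p)\le2a/(1-p)=8/(1-\theta)$. The second claim follows because $1/m=(1/\gamma+L_{\max})/\mu$. ∎

### B.4 Proof of Lemma 2

We reveal $Q$ gradually and maintain two properties:

1. The revealed information determines $V$, the restriction $Q|_V$, and all replies processed so far.
2. Conditionally on this information, $Q|_{V^\perp}$ is a uniformly random isometry onto $(QV)^\perp$.

Suppose we reveal the image or the preimage of a vector determined by the current information, and enlarge $V$ accordingly. By invariance of Haar measure, the remaining isometry is again uniform. So property 2 is preserved.

**Gaussian steps.** By property 1, all queries of a round are determined at its start. For a query $x$, choose measurably a unit vector $v\perp QV$ such that $x\in QV+\mathbb Rv$. Reveal $\xi=Q^\top v$, which is conditionally uniform on the unit sphere of $V^\perp$. Draw and reveal a fresh standard Gaussian vector $\Gamma'$, and set
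$$\Gamma=\Pi_V\Gamma'+\|\Pi_{V^\perp}\Gamma'\|\,\xi.$$
The conditional law of $\Gamma$ is standard Gaussian, so $\Gamma$ is independent of the earlier information. Almost surely, $V+\mathbb R\Gamma=V+\mathbb R\xi$, and this space contains $Q^\top x$. We treat every query of the round, and later the output, in this way.

**Reply steps.** The pullback $x_{k,i}$ is now determined, and hence so is $O_i(x_{k,i})$. Reveal its image under $Q$, which is the reply to the server, and add $O_i(x_{k,i})$ to $V$.

There are $2\tau K+1<d$ steps in total, so the required vectors $v$ always exist. ∎

### B.5 Proof of Theorem 3

Repeating every client equally often preserves (2) and (3). It therefore suffices to construct $2N$ types of clients. Note that $0<q<1$.

**Step 1: scalar functions.** Put $s_0=\sqrt{1/\kappa}$ and $s_1=\sqrt{\chi/\kappa}$. Define
$$c(\zeta)=\frac{s_0(1+\zeta)+s_1(1-\zeta)}2,\qquad 
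b(\zeta)=\frac{\sqrt{1-s_0^2}\,(1+\zeta)+\sqrt{1-s_1^2}\,(1-\zeta)}2,\qquad 
u(\zeta)=\frac{\zeta-q}{1-q\zeta}.$$
At $\zeta=e^{\mathrm it}$,
$$|c|^2=s_0^2\cos^2(t/2)+s_1^2\sin^2(t/2),\qquad |b|^2+|c|^2=1,\qquad |u|=1.\tag{8}$$
The choice of $q$ gives
$$c(1/q)=\frac{s_0}2\Big(\sqrt\chi+1-\frac{\sqrt\chi-1}q\Big)=s_0\rho=\sqrt{\varepsilon_2}.$$
So $c-\sqrt{\varepsilon_2}$ vanishes at the pole of $u$. Hence
$$\tilde c:=(c-\sqrt{\varepsilon_2})\,u$$
is a real polynomial of degree one.

**Step 2: the projections.** Let $\Sigma$ be the cyclic shift on $\mathbb R^D$. For a real rational function $\phi$ without poles on the unit circle, write $[\phi]=\phi(\Sigma)e_1$, where $e_1$ is the first basis vector. Then
$$\phi(\Sigma)^\top=\phi(\Sigma^{-1}),\qquad \|[\phi]\|^2=\frac1D\sum_{\zeta^D=1}|\phi(\zeta)|^2.\tag{9}$$
Set $B=b(\Sigma)$, $C=(cu)(\Sigma)$ and $\tilde C=\tilde c(\Sigma)$. By (8), $BB^\top+CC^\top=I$. Moreover, $C-\tilde C=\sqrt{\varepsilon_2}\,u(\Sigma)$, and $u(\Sigma)$ is orthogonal.

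Write $x=(y_1,\dots,y_N,z)\in(\mathbb R^D)^{N+1}$. For the client type $i=(j,\pm)$ with $1\le j\le N$, define
$$A_ix=By_j\pm Cz,\qquad \tilde A_ix=By_j\pm\tilde Cz,\qquad P_i=A_i^\top A_i,\qquad \tilde P_i=\tilde A_i^\top A_i.$$
Since $A_iA_i^\top=I$, each $P_i$ is an orthogonal projection. For every vector $r$,
$$\|(\tilde P_i-P_i)r\|=\sqrt{\varepsilon_2}\,\|A_ir\|=\sqrt{\varepsilon_2}\,\|P_ir\|.\tag{10}$$
The cross terms cancel between the two signs, so
$$\frac1{2N}\sum_iP_i=\operatorname{diag}\big(B^\top B/N,\dots,B^\top B/N,\ C^\top C\big).$$
By (8), the spectrum of $C^\top C$ lies in $[1/\kappa,\chi/\kappa]$. The spectrum of $B^\top B/N$ lies in $\big[\frac{\kappa-\chi}{\kappa N},\frac{\kappa-1}{\kappa N}\big]$. The hypothesis on $N$ now gives (2).

**Step 3: one Fourier mode per round.** Let $\phi_\star(\zeta)=1/(\zeta-q)$ and $\bar x=(0,\dots,0,[\phi_\star])$. Define the nested finite-dimensional spaces
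$$\mathcal R_k=\Big\{\frac{\pi(\zeta)}{\zeta^k(1-q\zeta)^k}:\ \pi\in\mathbb R[\zeta],\ \deg\pi\le3k\Big\},\qquad 
E_k=\{[\phi]:\phi\in\mathcal R_k\}^{N+1}.$$
We claim that
$$x\in E_k\quad\Longrightarrow\quad\tilde P_i(x-\bar x)\in E_{k+1}.\tag{11}$$
Let $\pi_1$ and $\pi_2$ be numerators representing $y_j$ and $z$. Since $u\phi_\star=1/(1-q\zeta)$,
$$A_i(x-\bar x)=\left[\frac{b\,(1-q\zeta)\,\pi_1\pm c\,(\zeta-q)\,\pi_2\mp c\,\zeta^k(1-q\zeta)^k}{\zeta^k(1-q\zeta)^{k+1}}\right].$$
The numerator has degree at most $3k+2$. Each nonzero block of $\tilde A_i^\top$ multiplies this function by $b(1/\zeta)$ or by $\pm\tilde c(1/\zeta)$. Each of these is $\zeta^{-1}$ times a polynomial of degree at most one. This proves (11).

On the unit circle, $\phi_\star=\sum_{l\ge1}q^{l-1}\zeta^{-l}$. Functions in $\mathcal R_K$ have no Fourier modes below $-K$. By Parseval's identity,
$$\|\phi-\phi_\star\|_{L^2}^2\ge q^{2K}\|\phi_\star\|_{L^2}^2\qquad\text{for all }\phi\in\mathcal R_K.$$
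As $D\to\infty$, the Riemann sums in (9) converge to the squared $L^2$ norm. They are quadratic forms, so the convergence is uniform on the unit sphere of the fixed finite-dimensional space $\mathcal R_K+\mathbb R\phi_\star$. We may therefore fix $D$ such that
$$\operatorname{dist}(\bar x,E_K)^2\ge(1-\sigma/2)\,q^{2K}\|\bar x\|^2.\tag{12}$$

**Step 4: arbitrary servers.** Let $\mathbb R^d$ be the space of $(N+1)D\times J$ matrices, where
$$J\ge2(nK+1)(N+1)D/\sigma.$$
Let $P_i$ and $\tilde P_i$ act by left multiplication. Fix a unit vector $v\in\mathbb R^J$, and set
$$X_\star=\bar xv^\top,\qquad O_i(X)=\tilde P_i(X-X_\star).$$
Condition (2) is unchanged, and (3) follows from (10) column by column.

Apply Lemma 2 with $\tau=n$. Let $W\subseteq\mathbb R^J$ be the span of the rows of the $nK+1$ independent Gaussian matrices. The law of $W$ is rotation invariant and $\dim W\le\sigma J/2$. Hence
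$$\mathbb E\|\Pi_{W^\perp}v\|^2\ge1-\sigma/2.\tag{13}$$
Consider the nested subspaces
$$F_k=\{xv^\top+Y:\ x\in E_k,\ \text{all rows of }Y\text{ lie in }W\}.$$
Each contains all the Gaussian matrices. Left multiplication keeps the rows of $Y$ in $W$, so (11) gives $O_i(F_k)\subseteq F_{k+1}$.

By induction, the pullbacks of the queries of round $k$ lie in $F_k$. The pullback of the output is therefore some $\hat X=xv^\top+Y\in F_K$. It satisfies
$$\|\hat X-X_\star\|\ge\|(\hat X-X_\star)\Pi_{W^\perp}\|=\|x-\bar x\|\,\|\Pi_{W^\perp}v\|.$$
By (12) and (13), the expected squared error is at least $(1-\sigma)q^{2K}\|X_\star\|^2$. This is an average over $Q$ and the server's randomness, so some fixed $Q$ attains the bound. ∎

### B.6 Proof of Theorem 4

**Step 1: the instance.** Fix a unit vector $x_\star$. Let $\ell=\lfloor d/\kappa\rfloor+1$, and take $d$ large enough that $1/\kappa<\ell/d<\chi/\kappa$. Let $P_1,\dots,P_n$ be independent projections onto uniformly random $\ell$-dimensional subspaces. For $r=x-x_\star\ne0$, define
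$$O_i(x)=P_ir-\sqrt{\varepsilon_2}\,\frac{\|P_ir\|}{\|r\|}\,r,$$
and put $O_i(x_\star)=0$. Condition (3) always holds.

Condition on the server's randomness and on the sets $S_k$. Suppose for now that these sets are pairwise disjoint. Apply Lemma 2 for each realization of the projections, and track $R=\operatorname{dist}(x_\star,V)$. Initially $R=1$, and the final value of $R$ is a lower bound on the output error. While $R>0$, write
$$u=\Pi_{V^\perp}x_\star/R,\qquad V'=V\oplus\mathbb Ru.$$

**Step 2: Gaussian steps.** A Gaussian step multiplies $R^2$ by $1-\langle u,\xi\rangle^2$, where $\xi$ is conditionally uniform on the unit sphere of $V^\perp$. We have
$$\mathbb E\langle u,\xi\rangle^2\le\frac1{d-2\tau K}.\tag{14}$$

**Step 3: reply steps.** Adding a vector $v\notin V'$ to $V$ replaces $R^2$ by
$$R^2\Big(1+\frac{\langle v,u\rangle^2}{\|\Pi_{V'^\perp}v\|^2}\Big)^{-1}.\tag{15}$$
In a reply step, $v=O_i(x)$ with $x\in V$. Thus $r=x-x_\star$ is a nonzero vector in $V'$.

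Client $i$ has not appeared in an earlier reply step, so $P_i$ is independent of $(V,x)$. Conditionally on $(V,x)$, rotation invariance gives
$$P_ir=b\,r+\sqrt{b(1-b)}\,\|r\|\,\xi.$$
Here $b=\|P_ir\|^2/\|r\|^2$ has the $\mathrm{Beta}(\ell/2,(d-\ell)/2)$ distribution, and $\xi$ is uniform on the unit sphere of $r^\perp$. Consequently,
$$v=(b-\sqrt{\varepsilon_2b})\,r+\sqrt{b(1-b)}\,\|r\|\,\xi.$$
Put $t=\|\Pi_{V'}\xi\|$. Since $r\in V'$, we have $\mathbb Et^2\le2\tau K/(d-1)$. Using $|\langle r,u\rangle|\le\|r\|$ and $|\langle\xi,u\rangle|\le t$, we obtain
$$\frac{|\langle v,u\rangle|}{\|\Pi_{V'^\perp}v\|}\le\frac1{\sqrt{1-t^2}}\left(\frac{|\sqrt b-\sqrt{\varepsilon_2}|}{\sqrt{1-b}}+t\right).\tag{16}$$
As $d\to\infty$, we have $b\to1/\kappa$ and $t\to0$ in probability. The right side of (16) therefore tends in probability to $(1-\rho)/\sqrt{\kappa-1}$.

**Step 4: choice of $d$ and $n$.** The law of $b$, the bound on $\mathbb Et^2$ and the bound (14) do not depend on $n$, on the server, or on the disjoint sets $S_k$. Apply Markov's inequality and a union bound over the $2\tau K+1$ steps. By (14)–(16), we can fix $d$ so that, with probability at least $1-\sigma/4$, the final distance satisfies
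$$R^2\ge(1-\sigma/2)\Big(1+\frac{(1-\rho)^2}{\kappa-1}\Big)^{-\tau K}.\tag{17}$$

Now let $n\to\infty$ with $d$ fixed. The sets $S_k$ fail to be pairwise disjoint with probability at most $(\tau K)^2/n$. Since $\mathbb EP_i=(\ell/d)I$, the law of large numbers shows that (2) holds with probability tending to one.

For all $n\ge n_0$, therefore, (2) and (17) hold together with probability at least $1-\sigma/2$. By Fubini's theorem, some fixed $(P_1,\dots,P_n,Q)$ satisfies (2) and gives (17) with probability at least $1-\sigma/2$. The theorem follows from $(1-\sigma/2)^2\ge1-\sigma$. ∎

### B.7 Proof of Corollary 1

**Part (i).** The upper bound follows from Theorem 2. Indeed, $\omega\le1/\tau$, and $\log((\chi+1)/\delta)\le3\log(1/\delta)$ when $2\le\chi\le1/\delta$.

For the lower bound, let $\chi'=\min\{\chi,\kappa-2\}$ and $N=\lfloor\kappa-\chi'\rfloor$. Then $\chi'\ge\max\{2,\chi/2\}$ and $N\ge2$. It follows that
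$$N\chi'\ge N+\chi'>\kappa-1.$$
So Theorem 3 applies to $\mathcal P(\kappa,\chi',\varepsilon_2)\subseteq\mathcal P(\kappa,\chi,\varepsilon_2)$. It also applies under sampling, because a server with full participation can simulate a sampling server.

Letting $\sigma\downarrow0$ gives $\delta\ge q^{2K_\star}$. Since $\log(1/q)\le2(1-\rho)/(\sqrt{\chi'}-1)$,
$$K_\star(\delta)\ge\frac{\sqrt{\chi'}-1}{4(1-\rho)}\log\frac1\delta.$$
Under sampling, Theorem 4 gives in the same way
$$K_\star(\delta)\ge\frac{\kappa-1}{\tau(1-\rho)^2}\log\frac1\delta.$$
Finally, $1-\rho\le1-\theta$, and the maximum of the two bounds is at least half their sum.

**Part (ii).** If $\theta\ge1$, the class contains $\mathcal P(\kappa,\chi',\rho'^2/\kappa)$ for every $\rho'\in[0,1)$. Fix $K$ and $\delta<1$. As $\rho'\uparrow1$, the factor $q$ of Theorem 3 tends to $1$. We can therefore choose $\rho'$ and $\sigma$ so that $(1-\sigma)q^{2K}>\delta$. Hence no finite $K$ suffices.

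If $\chi\ge\kappa-1$, the same argument applies with $\chi'=\kappa-1$ and $N=1$, which uses two clients. ∎
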